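\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{booktabs}
\usepackage{hyperref}
\usepackage[numbers]{natbib}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\IR}{\mathrm{IR}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\df}{df}

\title{Beyond Generic Suboptimality:\\ Sharp Gains over Oracle Ridge for Every Signal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study how much oracle-tuned ridge regression loses to Inclusive Ridge (IR), the family of iterated Tikhonov filters of arbitrary real order. Vasilaky and Vasilaky proved that the loss is positive for almost every signal. We show that it is positive for every nonisotropic signal at all but $3m^2$ noise levels, where $m$ is the number of distinct singular values. We then measure the loss by the ratio of the sample sizes needed to reach a given coefficient risk, averaged geometrically over risk targets. This ratio is bounded away from one over all signals if and only if the squared singular values satisfy $\inf_j\sum_{i>j}s_i/(js_j)>0$. For $s_j\sim Cj^{-b}$ with $b>1$, we determine its exact worst-case value as the targets tend to zero. No smoothness of the signal is assumed. For the integration operator, ridge needs at least $20\%$ more observations in this sense, whatever the signal. Under a source condition, we also obtain the sharp constant for the averaged ratio of the two oracle risks.
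\end{abstract}

\section{Introduction}

Ridge regression \cite{Hoerl1970} is the member $\eta=1$ of the family of spectral filters
\begin{equation}\label{eq:filter}
 f_{\zeta,\eta}(s)=1-\left(\frac{\zeta}{\zeta+s}\right)^{\eta},\qquad \zeta>0,\quad \eta>0.
\end{equation}
Integer orders give iterated Tikhonov regularization \cite{Engl1996}, or $L_2$-boosting of ridge \cite{Buhlmann2003}, and large orders approach gradient flow. Vasilaky and Vasilaky \cite{Vasilaky2026} call this family Inclusive Ridge (IR). Their main result concerns a finite design with at least two distinct singular values and a fixed noise level. It states that, outside a Lebesgue-null set of signals, some IR filter has smaller coefficient risk than the best ridge estimator. The proof shows that one derivative is nonzero. It gives no lower bound on the gain, and the statement has no direct counterpart for infinite-dimensional inverse problems.

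Other comparisons with ridge also leave the guaranteed gain open. Principal component regression and gradient flow are never worse than ridge by more than a constant factor \cite{Dhillon2013,Ali2019}. Wu et al.\ \cite{Wu2025} and Kim et al.\ \cite{Kim2026} establish dominance up to constants under random design, with large separations on particular problems. Classical saturation \cite{Engl1996} separates ridge from higher orders for very smooth signals. Velikanov et al.\ \cite{Velikanov2024} compute leading constants when both the spectrum and the signal follow power laws. In proportional asymptotics, Stark et al.\ \cite{Stark2026} characterize the signals for which ridge is optimal among all continuous filters. We ask instead what the two-parameter family \eqref{eq:filter} gains on \emph{every} signal.

Our first result, Theorem~\ref{thm:exceptional}, removes the genericity assumption. A signal is either isotropic, in which case ridge is always optimal, or ridge is strictly suboptimal at all but finitely many noise levels. The number of exceptions is at most $3m^2$ for a design with $m$ distinct singular values, and it can be as large as $m-2$. The theorem of \cite{Vasilaky2026} follows by rescaling.

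Our principal results concern the size of the gain. We compare the sample sizes that the two oracles need to reach risk $\delta$, and take the geometric mean of their ratio over all $\delta$ below a threshold. Theorem~\ref{thm:dichotomy} characterizes the designs for which this mean is bounded away from one, uniformly over signals and thresholds. The bound behind it is nonasymptotic and has a dimension-free version for finite matrices. For polynomial spectra, Theorem~\ref{thm:sharp} gives the exact worst-case constant at small thresholds, both for the whole family and for each fixed order $\eta\ge1$. The proof uses the fact that the squared bias of ridge is a scale mixture of the squared biases of any higher order. This yields an inequality between the two oracle risk curves that does not involve the shape of the signal. Proposition~\ref{prop:pointwise} shows that some averaging over targets is unavoidable.

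\section{Estimator and exceptional noise levels}

\subsection{Model and oracle risks}
In singular coordinates, the model $y=X\beta+\varepsilon$ with noise variance $v>0$ becomes
\begin{equation}\label{eq:model}
 z_j=\sqrt{s_j}\,a_j+\sqrt v\,\xi_j,\qquad j=1,\ldots,p.
\end{equation}
Here $s_1\ge s_2\ge\cdots>0$ are the squared singular values, the $\xi_j$ are independent standard normal variables, and $a$ holds the coordinates of $\beta-\beta_0$ for a fixed initial target $\beta_0$. We allow $p=\infty$ and assume $\sum_js_j<\infty$, which is the condition for ridge to have finite variance. A \emph{signal} is any nonzero $a\in\ell^2$.

For a residual vector $x\in[0,1]^p$, the estimator $\widehat a_j=(1-x_j)z_j/\sqrt{s_j}$ has coefficient risk
\begin{align}
 \mathcal R(x;v)&=\sum_j\Big[a_j^2x_j^2+\frac v{s_j}(1-x_j)^2\Big]\notag\\
 &=\sum_j\frac{va_j^2}{v+s_ja_j^2}
 +\sum_j\Big(a_j^2+\frac v{s_j}\Big)\Big(x_j-\frac v{v+s_ja_j^2}\Big)^2.\label{eq:wiener}
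\end{align}
Put $t=1/\zeta$, $\rho_\eta(y)=(1+y)^{-\eta}$ and $\rho_\infty(y)=e^{-y}$. The filter of order $\eta$ has $x_j=\rho_\eta(ts_j)$ and risk $R(t,\eta;v)=B_\eta(t)+vV_\eta(t)$, where
\[
 B_\eta(t)=\sum_ja_j^2\rho_\eta(ts_j)^2,\qquad
 V_\eta(t)=\sum_j\frac{(1-\rho_\eta(ts_j))^2}{s_j}.
\]
The oracle risks are
\[
 R_\eta(v)=\inf_{t>0}R(t,\eta;v),\qquad R_{\IR}(v)=\inf_{0<\eta<\infty}R_\eta(v).
\]
Thus $R_1$ is the risk of oracle ridge. Since $\rho_\eta(y/\eta)\to e^{-y}$, dominated convergence gives $R_{\IR}\le R_\infty$.

\begin{proposition}[Oracle risk curves]\label{prop:basic}
For each $v>0$, the ridge risk has a minimizer $t(v)\in(0,\infty)$, and any choice of minimizers is nonincreasing in $v$. The functions $R_\eta$ and $R_{\IR}$ are concave increasing bijections from $(0,\infty)$ onto $(0,\|a\|^2)$.
\end{proposition}
\begin{proof}
Let $k(y)=y/(1+y)^3$ and $w(y)=\log(1+y)/(1+y)^2$. As in \cite{Vasilaky2026}, differentiation at $\eta=1$ gives
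\begin{equation}\label{eq:derivs}
 t\,\partial_tR=2\sum_j(vt-a_j^2)\,k(ts_j),\qquad
 \partial_\eta R=2\sum_j(vt-a_j^2)\,w(ts_j).
\end{equation}
The first sum is negative for small $t$ and positive when $vt>\max_ja_j^2$, so $t(v)$ exists. Adding the optimality inequalities at $v$ and $v'$ gives $(v-v')[V_1(t(v))-V_1(t(v'))]\le0$, and $V_1$ is strictly increasing.

Each oracle risk is an infimum of increasing affine functions of $v$. It tends to $0$ as $v\to0$, because $B_\eta(t)\to0$ as $t\to\infty$. It is always below $\|a\|^2$, because near $t=0$ the bias falls linearly and the variance is $O(t^2)$. By \eqref{eq:wiener}, it tends to $\|a\|^2$ as $v\to\infty$. Concavity then forces strict monotonicity.
\end{proof}

\subsection{When can oracle ridge be optimal?}
Let $\lambda_1>\lambda_2>\cdots$ be the $m\le\infty$ distinct values of the $s_j$. Let $d_i$ be the multiplicity of $\lambda_i$, and let $A_i$ be the mean of $a_j^2$ over $\{j:s_j=\lambda_i\}$. The risk depends on the signal only through the $A_i$. We call the signal \emph{isotropic} if all $A_i$ are equal, which is impossible when $m=\infty$.

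A noise level $v$ is \emph{exceptional} if $R_{\IR}(v)=R_1(v)$. It is \emph{critical} if both derivatives in \eqref{eq:derivs} vanish at some $t>0$. Every exceptional level is critical, because $(t(v),1)$ is then an interior minimizer.

\begin{theorem}[Exceptional noise levels]\label{thm:exceptional}\leavevmode
\begin{enumerate}
\item[(a)] For an isotropic signal, every noise level is exceptional.
\item[(b)] A nonisotropic signal has at most $3m^2$ critical levels if $m<\infty$. If $m=\infty$, every signal has only finitely many critical levels in each interval $[v_0,\infty)$ with $v_0>0$.
\item[(c)] Every design with $3\le m<\infty$ has a nonisotropic signal with at least $m-2$ exceptional levels.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (a) is classical. Replace each $a_j^2$ by the common mean $A_1$ and take $t=A_1/v$, so that the last sum in \eqref{eq:wiener} vanishes. Parts (b) and (c) are proved in the Appendix.
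\end{proof}

\begin{corollary}[Generic suboptimality]
Let $2\le m<\infty$ and fix $v$. The set of signals for which $v$ is critical meets every nonisotropic ray in at most $3m^2$ points. In particular, it is Lebesgue-null, which is Proposition~2.7 of \cite{Vasilaky2026}.
\end{corollary}
\begin{proof}
For $c>0$, the level $v$ is critical for $ca$ exactly when $v/c^2$ is critical for $a$. Isotropic signals lie in the zero set of the nonzero quadratic form $A_1-A_2$. Now integrate in polar coordinates.
\end{proof}

\section{Uniform gains over ridge}

\subsection{Relative efficiency}
From now on, $\bullet$ stands for an order $\eta\in[1,\infty]$ or for IR. Define
\[
 e_\bullet(\delta)=\frac{R_\bullet^{-1}(\delta)}{R_1^{-1}(\delta)},\qquad 0<\delta<\|a\|^2 .
\]
With $n$ independent replications of the experiment, $v$ is proportional to $1/n$. Hence, treating $n$ as continuous, ridge needs $e_\bullet(\delta)$ times as many replications as its competitor to reach risk $\delta$. For $0<\epsilon\le1$, set
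\begin{equation}\label{eq:G}
 G_\bullet(a,\epsilon)=\frac1\Delta\int_0^\Delta\log e_\bullet(\delta)\,d\delta,\qquad \Delta=\epsilon\|a\|^2 .
\end{equation}
Then $\exp G_\bullet$ is the geometric mean of the sample-size ratio over all targets below $\Delta$. It does not change when $a$ is rescaled.

\begin{proposition}[Area identity]
The quantity $G_\bullet(a,\epsilon)$ is well defined in $(-\infty,\infty]$, and
\begin{equation}\label{eq:area}
 \Delta\,G_\bullet(a,\epsilon)=\int_0^\infty\big[\min\{R_1(v),\Delta\}-\min\{R_\bullet(v),\Delta\}\big]\frac{dv}v .
\end{equation}
\end{proposition}
\begin{proof}
For $\eta\ge1$, both $x=\rho_\eta(y/\eta)$ and $x=e^{-y}$ satisfy $x\le\rho_1(y)$ and $1-x\le\min\{1,y\}\le2(1-\rho_1(y))$. Thus $R_\bullet(v/4)\le R_1(v)$, and $e_\bullet\ge1/4$. Moreover,
\[
 \log e_\bullet(\delta)=\int_0^\infty\big[\mathbf 1\{\delta<R_1(v)\}-\mathbf 1\{\delta<R_\bullet(v)\}\big]\frac{dv}v .
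\]
The negative part of this integral is at most $\log4$, so we may integrate over $\delta$ and exchange the order of integration.
\end{proof}

\subsection{Which designs give a gain for every signal?}
Write $r_j(t)=1/(1+ts_j)$ and
\[
 \df(t)=\sum_j(1-r_j(t)),\qquad D(t)=\sum_jr_j(t)(1-r_j(t))=t\df'(t).
\]
Then $V_1(t)=tD(t)$ and $D(t)\le\df(t)$. The next result says that IR gains a fixed amount whenever the degrees of freedom grow polynomially along the relevant part of the ridge path.

\begin{proposition}[Dimension-free gain]\label{prop:gain}
For each $c\in(0,1)$, there are constants $L>1$ and $g>0$ such that the following holds for every design, every unit signal $a$ and every $\epsilon\in(0,1]$. If some $v_*>0$ satisfies
\[
 R_1(v_*)\le\frac{\epsilon}{8L}\qquad\text{and}\qquad D(t)\ge c\df(t)\quad\text{for }0<t\le t(v_*),
\]
then $G_{\IR}(a,\epsilon)\ge g$.
\end{proposition}
\begin{proof}
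The proof is given in the Appendix.
\end{proof}

Let $T_j=\sum_{i>j}s_i$ and
\[
 \chi=\inf_{j\ge1}\frac{T_j}{js_j},
\]
where $j$ ranges over the indices of the design. Up to a shift of index, $T_j/s_j$ is the effective rank used in \cite{Bartlett2020}.

\begin{theorem}[Characterization of uniform suboptimality]\label{thm:dichotomy}\leavevmode
\begin{enumerate}
\item[(a)] If $\chi>0$, there is $g>0$, depending only on $\chi$, such that $G_{\IR}(a,\epsilon)\ge g$ for every signal $a$ and every $\epsilon\in(0,1]$.
\item[(b)] If $\chi=0$, then $\inf_aG_{\IR}(a,\epsilon)=0$ for every $\epsilon\in(0,1]$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Given $t$, let $j\ge0$ be the number of indices with $ts_i>1$. Then $\df(t)\le j+tT_j$, $D(t)\ge tT_j/4$ and $tT_j\ge\chi j$. Hence $D(t)\ge c\df(t)$ for all $t$, with $c=\chi/(4+4\chi)$. Apply Proposition~\ref{prop:gain} with $v_*$ small enough.

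(b) Choose $j$ with $\tau=T_j/(js_j)\le1$. Let $a_i=1$ for $i\le j$ and $a_i=0$ otherwise. If $\tau=0$, this signal is isotropic and $G_{\IR}=0$. Otherwise put $u=v/s_j$. Ridge with $t=1/v$ is optimal in each of the first $j$ coordinates, and the remaining coordinates contribute at most $vt^2T_j$. Therefore
\[
 R_1(v)-R_{\IR}(v)\le T_j/v=j\tau/u .
\]
We also have
\[
 R_1(v)\le\inf_{t>0}\Big[\frac j{(ts_j)^2}+\frac{vj}{s_j}+vt^2T_j\Big]=j\big(u+2\sqrt{\tau u}\big).
\]
Use the first bound for $u\ge\sqrt\tau$ and the second for $u<\sqrt\tau$ in \eqref{eq:area}. This gives $0\le\epsilon\,G_{\IR}(a,\epsilon)\le2\sqrt\tau+4\tau^{3/4}$, and $\tau$ can be taken arbitrarily small.
\end{proof}

\begin{remark}[Examples and finite designs]
Since $T_j\ge js_{2j}$, part (a) covers every infinite spectrum with $\inf_js_{2j}/s_j>0$, including $s_j\asymp j^{-b}$. Geometric spectra fall under part (b). So do finite designs, because they admit isotropic signals.

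Proposition~\ref{prop:gain} still applies to finite designs. For $s_j=j^{-b}$, $j\le p$, the argument in (a) gives $D(t)\ge c\df(t)$ for $t\le1/s_{\lfloor p/2\rfloor}$, with $c$ depending only on $b$. The gain is then bounded below independently of $p$, for every signal on which oracle ridge reaches relative risk $\epsilon/(8L)$ within that range of penalties.
\end{remark}

\section{Polynomial spectra and sharp constants}

Throughout this section, $p=\infty$ and
\begin{equation}\label{eq:poly}
 s_j\sim Cj^{-b},\qquad b>1,\qquad \gamma=1+1/b\in(1,2).
\end{equation}
Define $\mu(s)=\sum_{s_j\le s}a_j^2$ and $\nu(s)=\sum_{s_j>s}1/s_j$. By \eqref{eq:poly}, $\nu(s)\sim C_\nu s^{-\gamma}$ as $s\to0$ for some $C_\nu>0$, and $s^\gamma\nu(s)$ is bounded on $(0,\infty)$.

For $\eta\in[1,\infty]$, let $Y_\eta$ be a positive random variable with $\Pr(Y_\eta>y)=\rho_\eta(y)^2$. Write $\|Y\|_\alpha=(\E Y^\alpha)^{1/\alpha}$ and $\|Y\|_0=\exp\E\log Y$. For $0\le\alpha<2$, set
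\begin{equation}\label{eq:K}
 I_\eta=\gamma\int_0^\infty\frac{(1-\rho_\eta(y))^2}{y^{1+\gamma}}\,dy,\qquad
 H_\eta(\alpha)=I_\eta\|Y_\eta\|_\alpha^\gamma,\qquad
 K_\bullet(\alpha)=\frac{H_1(\alpha)}{H_\bullet(\alpha)},
\end{equation}
where $H_{\IR}(\alpha)=\inf_{1\le\eta\le\infty}H_\eta(\alpha)$. Closed forms for $K_2(0)$ and $K_\infty(\alpha)$ are given in Section~\ref{sec:values}.

\subsection{Comparison through a random change of scale}
Let $\Gamma_h$ denote a gamma variable with shape $h$ and unit scale. For $1<\eta<\infty$, let $U$ have the $\mathrm{Beta}(2,2\eta-2)$ law. For $\eta=\infty$, let $U=\Gamma_2/2$. With all factors independent, $Y_\eta$ has the law of $\Gamma_1/\Gamma_{2\eta}$ and $Y_\infty$ has the law of $\Gamma_1/2$. The classical beta--gamma identity says that $U\Gamma_{2\eta}$ has the law of $\Gamma_2$. In both cases, therefore, $Y_\eta/U$ has the law of $Y_1$. It follows that, for every signal,
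\begin{equation}\label{eq:mixture}
 B_1(t)=\E B_\eta(tU),\qquad\text{and that}\qquad K_\eta(\alpha)=\frac{I_1}{I_\eta}\,\|1/U\|_\alpha^\gamma .
\end{equation}

\begin{proposition}[Comparison of oracle risk curves]\label{prop:random}
Fix $\eta\in(1,\infty]$, $\alpha\in[0,2)$ and $q\in(0,1)$, and let
\[
 Z=\frac{q\,I_1}{I_\eta\,\E U^{-\alpha}}\;U^{-\alpha-\gamma}.
\]
There is $\epsilon_0>0$, independent of the signal, such that
\begin{equation}\label{eq:random}
 R_1(v)\ge\E R_\eta(vZ)\qquad\text{whenever }R_1(v)<\epsilon_0\|a\|^2 .
\end{equation}
\end{proposition}
\begin{proof}
We have $V_\eta(t)=\int_0^\infty\nu(y/t)\,d[(1-\rho_\eta(y))^2]$. Hence $t^{-\gamma}V_\eta(t)$ is bounded, and dominated convergence and integration by parts give
\begin{equation}\label{eq:var}
 t^{-\gamma}V_\eta(t)\longrightarrow C_\nu I_\eta\qquad(t\to\infty).
\end{equation}
The same holds for order one. Since $\E[ZU^\gamma]=qI_1/I_\eta$, a second use of dominated convergence gives $t^{-\gamma}\E[ZV_\eta(tU)]\to qC_\nu I_1$. So there is $\bar t$ with $\E[ZV_\eta(tU)]\le V_1(t)$ for all $t\ge\bar t$.

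Put $\epsilon_0=(1+\bar ts_1)^{-2}$. Because $B_1(t)\ge\|a\|^2(1+ts_1)^{-2}$, the condition in \eqref{eq:random} forces $t=t(v)\ge\bar t$. By \eqref{eq:mixture},
\[
 R_1(v)=B_1(t)+vV_1(t)\ge\E\big[B_\eta(tU)+vZV_\eta(tU)\big]\ge\E R_\eta(vZ).\qedhere
\]
\end{proof}

\subsection{Power-law signals}
Power-law signals will show that our bounds are sharp. For a single order, the next computation is of a standard type; compare \cite{Velikanov2024}. We also need the infimum over all orders, including those near zero.

\begin{proposition}[Exact asymptotics]\label{prop:power}
Let $0<\alpha<2$ and $\theta=\alpha/(\alpha+\gamma)$. Suppose that $\mu(s)\sim C_\mu s^\alpha$ as $s\to0$ with $C_\mu>0$, as holds for $a_j^2=j^{-1-\alpha b}$. Then $H_{\IR}(\alpha)>0$ and
\[
 R_\bullet(v)\sim C_*\,\big(vH_\bullet(\alpha)\big)^\theta\qquad(v\to0),
\]
where $C_*>0$ does not depend on $\bullet$. In particular, $e_\bullet(\delta)\to K_\bullet(\alpha)$ as $\delta\to0$.
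\end{proposition}
\begin{proof}
Let $\lambda=v^{1/(\alpha+\gamma)}$ and
\[
 \Phi(\varphi)=\int_0^\infty\big[C_\mu\alpha y^{\alpha-1}\varphi(y)^2+C_\nu\gamma y^{-\gamma-1}(1-\varphi(y))^2\big]\,dy .
\]
For $\eta\ge1$, we have $\Phi(\rho_\eta(\tau\,\cdot))=C_\mu\tau^{-\alpha}\E Y_\eta^\alpha+C_\nu I_\eta\tau^\gamma$. Its minimum over $\tau$ has the form $C_*H_\eta(\alpha)^\theta$. Minimizing the integrand pointwise bounds $\Phi$ away from zero, so $H_{\IR}(\alpha)>0$. Since $B_\eta(t)=\E\mu(Y_\eta/t)$, dominated convergence and \eqref{eq:var} give $v^{-\theta}R(\tau/\lambda,\eta;v)\to\Phi(\rho_\eta(\tau\,\cdot))$. This proves the upper bound.

For the lower bound, take a sequence $v\to0$ and admissible filters with risk $(1+o(1))R_\bullet(v)$. Let $h$ be the value of $s$ at which the residual equals $1/2$, so that the residual is $(1+(2^{1/\eta}-1)s/h)^{-\eta}$, read as $2^{-s/h}$ when $\eta=\infty$. The risk is at least $(\mu(h)+v\nu(h))/4$ and is $O(\lambda^\alpha)$. Hence $h\asymp\lambda$.

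Pass to a subsequence along which $h/\lambda$ converges and the orders tend to $\eta_0\in[0,\infty]$. As functions of $y=s/\lambda$, the residuals converge locally uniformly on $(0,\infty)$. The limit is $\varphi\equiv1/2$ if $\eta_0=0$, and $\varphi=\rho_{\eta_0}(\tau\,\cdot)$ for some $\tau>0$ otherwise. The measures $\lambda^{-\alpha}\sum_ja_j^2\delta_{s_j/\lambda}$ and $\lambda^\gamma\sum_js_j^{-1}\delta_{s_j/\lambda}$ converge vaguely on $(0,\infty)$ to the two weights in $\Phi$. Restricting the sums to compact intervals gives $\liminf v^{-\theta}R_\bullet(v)\ge\Phi(\varphi)$ along the subsequence. This suffices if $\eta_0\ge1$. If $\eta_0=0$, then $\Phi(\varphi)=\infty$.

Finally, let $0<\eta_0<1$. At each $y$, the integrand of $\Phi$ is a convex quadratic in $\varphi(y)$. Its minimizer $\varphi^\circ(y)$ has odds $1/\varphi^\circ(y)-1=C'y^{\alpha+\gamma}$ for a constant $C'>0$. The odds of $\varphi$ are $(1+\tau y)^{\eta_0}-1$. After division by $y$, the first odds increase from $0$ to $\infty$ and the second decrease. They therefore cross once, at a common value $\tau'$, and $\tau'y$ lies between the two odds for every $y$. Thus $\rho_1(\tau'y)$ lies between $\varphi(y)$ and $\varphi^\circ(y)$, and $\Phi(\varphi)\ge\Phi(\rho_1(\tau'\,\cdot))\ge C_*H_{\IR}(\alpha)^\theta$.
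\end{proof}

\subsection{How large is the guaranteed gain?}

\begin{theorem}[Sharp gain for every signal]\label{thm:sharp}
Assume \eqref{eq:poly}. Then $1<K_{\IR}(0)\le K_{\IR}(\alpha)<\infty$ for $0<\alpha<2$, and the following hold.
\begin{enumerate}
\item[(a)] For the IR family and for every fixed order in $[1,\infty]$,
\begin{equation}\label{eq:main}
 \lim_{\epsilon\downarrow0}\ \inf_{a\in\ell^2\setminus\{0\}}G_\bullet(a,\epsilon)=\log K_\bullet(0).
\end{equation}
\item[(b)] Let $0<\alpha<2$ and $\theta=\alpha/(\alpha+\gamma)$. Every signal with $\mu(s)=O(s^\alpha)$ satisfies
\begin{equation}\label{eq:risk-ratio}
 \liminf_{N\to\infty}\frac1{\log N}\int_{1/N}^1\log\frac{R_1(v)}{R_{\IR}(v)}\,\frac{dv}v\ \ge\ \theta\log K_{\IR}(\alpha).
\end{equation}
Equality holds for the signals of Proposition~\ref{prop:power}.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Step 1: the constants.} We have $\|Y_1\|_\alpha=\|Y_\eta\|_\alpha\|1/U\|_\alpha$, and $\|\cdot\|_\alpha\ge\|\cdot\|_0$ by Jensen's inequality. So \eqref{eq:mixture} gives
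\begin{equation}\label{eq:continuity}
 K_\bullet(0)\le K_\bullet(\alpha)\le K_\bullet(0)\big(\|Y_1\|_\alpha/\|Y_1\|_0\big)^\gamma .
\end{equation}
Finiteness follows from Proposition~\ref{prop:power}. Let $\psi$ be the digamma function. Then $\E\log Y_\eta=\psi(1)-\psi(2\eta)$ and $I_1=\Gamma(2-\gamma)\Gamma(1+\gamma)$. Differentiating the beta integral gives
\[
 \int_0^\infty y^{z-1}\frac{\log(1+y)}{(1+y)^2}\,dy=\Gamma(z)\Gamma(2-z)\,[\psi(2)-\psi(2-z)]
\]
for $0<z<2$, and by analytic continuation for $-1<z<0$. The derivative of $I_\eta$ at $\eta=1$ is $2\gamma$ times this integral at $z=1-\gamma$. Consequently,
\[
 \frac{d}{d\eta}\log K_\eta(0)\Big|_{\eta=1}
 =2\gamma\Big[\psi'(2)-\frac{\psi(1+\gamma)-\psi(2)}{\gamma-1}\Big].
\]
This is positive because $\psi$ is strictly concave and $\gamma>1$. Since $K_1(0)=1$, we get $K_{\IR}(0)>1$.

\emph{Step 2: part (a).} The case $\eta=1$ is trivial. For $\eta>1$, apply Proposition~\ref{prop:random} with $\alpha=0$. Let $\|a\|=1$, $\epsilon\le\epsilon_0$ and $F=\min\{R_\eta,\epsilon\}$. Then
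\[
 \min\{R_1(v),\epsilon\}\ge\E F(vZ)\qquad\text{for every }v>0 .
\]
Indeed, this follows from \eqref{eq:random} when $R_1(v)<\epsilon$, and from $F\le\epsilon$ otherwise. Since $F$ increases from $0$ to $\epsilon$, we have $\int_0^\infty[F(vz)-F(v)]\,dv/v=\epsilon\log z$ for each $z>0$, with an integrand of constant sign. As $\E|\log Z|<\infty$, Fubini's theorem, \eqref{eq:area} and \eqref{eq:mixture} give
\[
 G_{\IR}(a,\epsilon)\ge G_\eta(a,\epsilon)\ge\E\log Z=\log\big(qK_\eta(0)\big).
\]
Let $q\uparrow1$, and for IR take the supremum over $\eta$. This proves the lower bound in \eqref{eq:main}.

The signals of Proposition~\ref{prop:power} give $\limsup_{\epsilon\downarrow0}\inf_aG_\bullet(a,\epsilon)\le\log K_\bullet(\alpha)$. Letting $\alpha\downarrow0$ and using \eqref{eq:continuity} proves the upper bound.

\emph{Step 3: part (b).} Choose $\eta>1$ and $q<1$ with $qK_\eta(\alpha)>1$, and take $Z$ from Proposition~\ref{prop:random}. Then $Z^\theta$ is proportional to $U^{-\alpha}$, and $\E Z^\theta=(qK_\eta(\alpha))^\theta$. Let $\widetilde\E$ denote expectation with density $Z^\theta/\E Z^\theta$. Since $\alpha<2$, we have $\widetilde\E(\log Z)^2<\infty$. Put $\bar z=\widetilde\E\log Z$. Jensen's inequality gives $\theta\bar z\ge-\log\widetilde\E Z^{-\theta}=\log\E Z^\theta>0$.

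Let $\ell(u)=\log R_\eta(e^{-u})$. This function is $1$-Lipschitz, because $R_\eta(v)$ increases and $R_\eta(v)/v$ decreases. Write the right side of \eqref{eq:random} as $\E Z^\theta\cdot\widetilde\E[Z^{-\theta}R_\eta(vZ)]$. For all large $u$, Jensen's inequality gives
\begin{equation}\label{eq:tilt}
 \log\frac{R_1(e^{-u})}{R_\eta(e^{-u})}\ge\theta\log\big(qK_\eta(\alpha)\big)-\theta\bar z+\widetilde\E\big[\ell(u-\log Z)-\ell(u)\big].
\end{equation}
By the Lipschitz property, for all $z\in\R$ and $S>0$,
\[
 \Big|\int_0^S[\ell(u-z)-\ell(u)]\,du-z\,[\ell(0)-\ell(S)]\Big|\le z^2 .
\]
The source condition gives $B_\eta(t)=\E\mu(Y_\eta/t)=O(t^{-\alpha})$. With \eqref{eq:var}, this yields $R_\eta(v)=O(v^\theta)$, that is, $\ell(0)-\ell(S)\ge\theta S-O(1)$. Because $\bar z>0$, the last term of \eqref{eq:tilt} integrates over $[0,S]$ to at least $\theta\bar zS-O(1)$. This cancels the term $-\theta\bar z$. Since $R_{\IR}\le R_\eta$, the left side of \eqref{eq:risk-ratio} is at least $\theta\log(qK_\eta(\alpha))$. Take the supremum over $q$ and $\eta$. The equality case follows from Proposition~\ref{prop:power}.
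\end{proof}

\subsection{Explicit values and limitations}\label{sec:values}
Beta and gamma integrals give $I_2=I_1(1+\gamma)(6+\gamma)/6$ and $I_\infty=\Gamma(2-\gamma)(2^\gamma-2)/(\gamma-1)$. Therefore
\begin{equation}\label{eq:closed}
 K_2(0)=\frac{6\,e^{5\gamma/6}}{(1+\gamma)(6+\gamma)},\qquad
 K_\infty(\alpha)=\frac{(\gamma-1)\,\Gamma(1+\gamma)}{1-2^{1-\gamma}}\;\Gamma(2-\alpha)^{\gamma/\alpha},
\end{equation}
where the last factor equals $e^{-\gamma\psi(2)}$ at $\alpha=0$. Table~\ref{tab:constants} evaluates these formulas.

\begin{table}[htbp]
\centering
\caption{Guaranteed gains over oracle ridge for $s_j\sim Cj^{-b}$, rounded to two decimals. The sample-size ratios are the exact worst cases in Theorem~\ref{thm:sharp}(a). The last column is a lower bound for the averaged risk ratio in Theorem~\ref{thm:sharp}(b) with $\alpha=1$.}
\label{tab:constants}
\small
\begin{tabular}{lccc}
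\toprule
 & \multicolumn{2}{c}{Sample-size ratio} & Risk ratio\\
$b$ & $K_2(0)$ & $K_\infty(0)$ & $K_\infty(1)^\theta$\\
\midrule
$4/3$ & 1.21 & 1.42 & 1.49\\
$2$ (integration) & 1.12 & 1.20 & 1.39\\
$4$ (double integration) & 1.04 & 1.05 & 1.29\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}[A fixed order suffices]
The order in Theorem~\ref{thm:sharp}(a) can be chosen from $b$ alone, so the competitor needs only one tuning parameter. For the integration operator, gradient flow has worst-case ratio $K_\infty(0)=1.203\ldots$. At the other end of the smoothness scale, $K_\infty(\alpha)\to\infty$ as $\alpha\uparrow2$, in agreement with the saturation of ridge.
\end{remark}

A signal can look isotropic near the scale selected by one particular risk target. For this reason, the average in \eqref{eq:G} cannot be replaced by a single target.

\begin{proposition}[No uniform gain at a single target]\label{prop:pointwise}
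Under \eqref{eq:poly}, $\inf_ae_{\IR}(\epsilon\|a\|^2)=1$ for every $\epsilon\in(0,1)$.
\end{proposition}
\begin{proof}
Fix $h\in(0,1)$ and an integer $N\ge2$ with $N(1-\epsilon)>b/(b-1)$ and $N^{1-b}/(b-1)<2^{-b}h/6$. Let $j$ be large and $v=s_j$. Take $a_1^2=A\in[1,Nj/\epsilon]$, $a_i=1$ for $2\le i\le Nj$, and $a_i=0$ otherwise. By \eqref{eq:wiener}, $R_{\IR}(u)\ge W(u):=\sum_{i\le Nj}u/(u+s_i)$. Ridge with $t=1/v$ gives, uniformly in $A$,
\[
 R_1(v)-W(v)\le\frac{T_{Nj}}v+\frac{Av^2}{s_1^2}=\Big(\frac{N^{1-b}}{b-1}+o(1)\Big)j .
\]
The indices $j<i\le2j$ give $W((1+h)v)-W(v)\ge hjs_{2j}/(6s_j)$. For large $j$, we thus have $R_1(v)<W((1+h)v)\le Nj$. Also $R_1(v)\ge W(v)\ge Nj-j-T_j/s_j>\epsilon Nj$.

Hence $R_1(v)/\|a\|^2$ is above $\epsilon$ at $A=1$ and below $\epsilon$ at $A=Nj/\epsilon$. By continuity, it equals $\epsilon$ for some $A$. For that signal, $R_{\IR}((1+h)v)>R_1(v)=\epsilon\|a\|^2$, so $1\le e_{\IR}(\epsilon\|a\|^2)<1+h$.
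\end{proof}

\section{Conclusion}

The generic suboptimality of oracle ridge found in \cite{Vasilaky2026} extends to a statement about individual signals. In finite dimensions, only isotropic signals make ridge optimal at infinitely many noise levels. In infinite dimensions, no signal is isotropic, and the average gain is bounded below over all signals exactly when the effective rank $T_j/s_j$ grows at least linearly. For polynomial spectra, the best such bound at small risk targets is $K_{\IR}(0)$. It is approached by increasingly rough power-law signals.

All of these results compare oracle risks under a fixed design, and they do not account for the cost of choosing parameters from data. We have also not determined the largest possible number of exceptional noise levels, which lies between $m-2$ and $3m^2$.

\section{Appendix}

\textbf{Proof of Theorem~\ref{thm:exceptional}(b) and (c)} (Counting critical levels.)
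\begin{proof}
\emph{Step 1: eliminating the noise level.} By \eqref{eq:derivs}, both derivatives vanish at $(t,v)$ if and only if
\begin{equation}\label{eq:F}
 v=\frac{\sum_id_iA_ik(t\lambda_i)}{t\sum_id_ik(t\lambda_i)}
 \qquad\text{and}\qquad
 F(t):=\sum_{i,l}d_id_l(A_i-A_l)\,k(t\lambda_i)\,w(t\lambda_l)=0 .
\end{equation}
Each positive zero of $F$ thus accounts for exactly one critical level.

\emph{Step 2: finite spectra.} Let $2\le m<\infty$ and $N=3m-5$. We have
\[
 \widetilde F(t):=\frac{F(t)}t\prod_i(1+t\lambda_i)^3=\sum_lP_l(t)\log(1+t\lambda_l),
\]
where
\[
 P_l(t)=d_l(1+t\lambda_l)\sum_{i\ne l}d_i\lambda_i(A_i-A_l)\prod_{h\ne i,l}(1+t\lambda_h)^3 .
\]
Each $P_l$ is a linear combination of the powers $(1+t\lambda_l)^n$ with $1\le n\le N$. It is nonzero, because $P_l(-1/\lambda_i)\ne0$ whenever $A_i\ne A_l$. The derivative of order $N+1$ of $x^n\log x$ is a nonzero multiple of $x^{n-N-1}$. By uniqueness of partial fractions, $\widetilde F^{(N+1)}$ is a nonzero rational function. Over the denominator $\prod_l(1+t\lambda_l)^N$, its numerator has degree at most $mN-1$. By Rolle's theorem, $F$ has at most $(m+1)N\le3m^2$ positive zeros.

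\emph{Step 3: infinite spectra.} Since $\sum_id_i\lambda_i<\infty$ and the $A_i$ are bounded, $F$ is holomorphic on $\mathbb C\setminus(-\infty,-1/\lambda_1]$. On the part of this domain inside the disc $|t|<1/\lambda_2$, we have $F=F_0+F_1\log(1+t\lambda_1)$. Here $F_0$ is meromorphic on the disc and
\[
 F_1(t)=\frac{d_1}{(1+t\lambda_1)^2}\sum_id_i(A_i-A_1)\,k(t\lambda_i).
\]
The function $F_1$ is meromorphic on $\mathbb C$ and has a pole at $-1/\lambda_i$ whenever $A_i\ne A_1$. So $F_1\not\equiv0$. If $F$ vanished identically, $\log(1+t\lambda_1)=-F_0/F_1$ would extend meromorphically across its branch point, which is impossible. Hence $F$ has finitely many zeros in each compact subset of $[0,\infty)$. By \eqref{eq:F}, a critical level $v\ge v_0$ comes from a zero $t\le\max_iA_i/v_0$. This completes (b).

\emph{Step 4: constructing exceptions.} Fix distinct $t_1,\ldots,t_{m-2}>0$. The equations $F(t_l)=0$ are linear in $A\in\R^m$, and they hold for constant vectors. Their solution space has dimension at least two, so it contains a nonconstant vector $A^0$. For small $h$, put $a_j^2=1+hA_i^0$ when $s_j=\lambda_i$. Let $v_l(h)$ be the level that \eqref{eq:F} assigns to $t_l$. Then $(t_l,1)$ is a stationary point of the risk at level $v_l(h)$, and $v_l(h)\to1/t_l$ as $h\to0$. It remains to show that this point is a global minimizer for small $h$.

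The function $y/((1+y)\log(1+y))$ is strictly decreasing. Hence $\log(1+t\lambda_1)/\log(1+t\lambda_2)$ has a strictly negative derivative in $t$. It follows that
\[
 (t,\eta)\longmapsto\big(\rho_\eta(t\lambda_1),\rho_\eta(t\lambda_2)\big)
\]
is a diffeomorphism from $(0,\infty)^2$ onto an open set. At $h=0$, formula \eqref{eq:wiener} writes the risk as a constant plus a weighted squared distance from the residual vector of $(t_l,1)$. Its Hessian is therefore positive definite on a small closed disc around $(t_l,1)$. Outside that disc, the risk exceeds its value at $(t_l,1)$ by a fixed margin. Both properties persist for small $h$, the second because the risk is continuous in $h$ uniformly over $x\in[0,1]^p$. So $(t_l,1)$ remains a global minimizer, and for small $h\ne0$ the $m-2$ distinct levels $v_l(h)$ are exceptional.
\end{proof}

\noindent\textbf{Proof of Proposition~\ref{prop:gain}} (The dimension-free gain.)
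\begin{proof}
Let $L=(4/c)(8/c^2)^{1/c}$, and let $Q(v)=vV_1(t(v))$ be the variance of oracle ridge. Since $V_1(t(v))$ is a supergradient of the concave function $R_1$,
\begin{equation}\label{eq:envelope}
 R_1(v)=\int_0^vQ(u)\,\frac{du}u .
\end{equation}
We show that there is $\sigma>0$, depending only on $c$, such that every $v_0>Lv_*$ satisfies
\begin{equation}\label{eq:alternative}
 Q(v_0/L)\ge2Q(v_0)\qquad\text{or}\qquad
 \int_{v_0/L}^{2v_0}[R_1(u)-R_{\IR}(u)]\,\frac{du}u\ge\sigma Q(v_0).
\end{equation}
Fix such a $v_0$ and write
\[
 v_1=v_0/L,\qquad t_0=t(v_0),\qquad t_1=t(v_1),\qquad M=cv_0t_0/4,\qquad N=\df(t_0).
\]
Then $t_0\le t_1\le t(v_*)$ and $Q(v_0)\le v_0t_0N=4MN/c$.

\emph{Step 1: the first alternative.} Suppose that $v_1t_1>M$, that is, $t_1/t_0>cL/4$. Integrating $t\df'(t)\ge c\df(t)$ gives $\df(t_1)\ge(cL/4)^cN=8N/c^2$. Hence
\[
 Q(v_1)=v_1t_1D(t_1)\ge8MN/c\ge2Q(v_0).
\]
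In Steps 2--4, we assume instead that $v_1t_1\le M$.

\emph{Step 2: choosing a noise level.} For a residual vector $x$, let
\[
 \mathcal J(x)=\sum_ja_j^2x_j^2+M\sum_j(1-x_j^2),
\]
and put $J(\tau)=\mathcal J(r(\tau))$. Let $t$ minimize $J$ on $[0,t_1]$.

Consider $\tau\le ct_0/4=M/v_0$. Optimality of $t_0$ gives $B_1(\tau)-B_1(t_0)\ge v_0[V_1(t_0)-V_1(\tau)]$. We also have $V_1(t_0)\ge ct_0N$, $V_1(\tau)\le\tau N$ and $\sum_j(1-r_j(t_0)^2)\le2N$. Therefore
\begin{equation}\label{eq:drop}
 J(\tau)-J(t)\ge J(\tau)-J(t_0)\ge\tfrac34cv_0t_0N-2MN=MN\qquad(\tau\le M/v_0).
\end{equation}
In particular, $M/v_0<t\le t_1\le M/v_1$. So $v:=M/t$ lies in $[v_1,v_0]$.

Write $r_j=r_j(t)$. Completing the square gives
\begin{equation}\label{eq:split}
 \mathcal R(x;v)=\mathcal J(x)-M\df(t)+M\sum_j\frac{(x_j-r_j)^2}{1-r_j}
\end{equation}
for every IR residual vector $x$. Thus $t$ minimizes the ridge risk at level $v$ over $[0,t_1]$. No $\tau>t_1$ does better than $t_1$, because $t_1$ is optimal at $v_1\le v$ and $V_1$ is increasing. Hence $R_1(v)=\mathcal R(r;v)$.

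\emph{Step 3: a fractional difference identity.} For $0<h\le1/2$, define a measure on $(0,1)$ by
\[
 \Pi(du)=\frac{h\,u^{1+h}(1-u)^{-1-h}}{\Gamma(1-h)\Gamma(2+h)}\,du .
\]
We use the following identity, which is of the Marchaud type familiar from fractional calculus:
\begin{equation}\label{eq:fractional}
 \frac1{(1+y)^2}-\frac1{(1+y)^{2+h}}=\int_0^1\Big[\frac1{(1+uy)^2}-\frac1{(1+y)^2}\Big]\Pi(du),\qquad y>0 .
\end{equation}
To verify it, write $(z)_n=\Gamma(z+n)/\Gamma(z)$. The beta integral gives
\[
 \int_0^1u^n(1-u)\,\Pi(du)=\frac{h\,(2+h)_n}{(n+2)!}=\frac{(2+h)_{n+1}}{(n+2)!}-\frac{(2+h)_n}{(n+1)!}.
\]
Summing yields $\int_0^1(1-u^n)\,\Pi(du)=(2+h)_n/(n+1)!-1$. Hence the two sides of \eqref{eq:fractional} have the same power series for $|y|<1$. Both are analytic for $\operatorname{Re}y>-1$, which proves the identity. Since $\Gamma(1-h)\Gamma(3+h)\le15\pi/8<6$, we also have
\begin{equation}\label{eq:mass}
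 \Pi\big((0,1/L]\big)\ge\frac h{6L^3}.
\end{equation}

\emph{Step 4: the second alternative.} Take $h=1/(3L^4)$, $\eta=1+h/2$ and $x_j=r_j^\eta$. Apply \eqref{eq:fractional} at $y=ts_j$, multiply by $a_j^2-M$, and sum over $j$. Tonelli's theorem applies separately to the weights $a_j^2$ and $M$, and both sums are finite. We obtain
\[
 \mathcal J(r)-\mathcal J(x)=\int_0^1[J(ut)-J(t)]\,\Pi(du).
\]
The integrand is nonnegative by the choice of $t$. For $u\le1/L$, we have $ut\le M/v_0$, so the integrand is at least $MN$ by \eqref{eq:drop}.

Next, $0\le r_j-x_j\le(h/2)\,r_j\log(1/r_j)\le(h/2)(1-r_j)$. Also $t\le Lt_0$, so $\df(t)\le LN$ by concavity. Combining these bounds with \eqref{eq:split} and \eqref{eq:mass} gives
\[
 R_1(v)-\mathcal R(x;v)\ge MN\Big(\frac h{6L^3}-\frac{h^2L}4\Big)=\frac{MN}{36L^7}.
\]
Because $1-x_j\le\eta(1-r_j)$, the variance of this filter satisfies $vV_\eta(t)\le\eta^2M\df(t)\le2LMN$. Let $\omega=1/(144L^8)$. For $u\in[v,(1+\omega)v]$,
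\[
 R_1(u)-R_{\IR}(u)\ge R_1(v)-\mathcal R(x;v)-2\omega LMN\ge\frac{MN}{72L^7}\ge\frac{c\,Q(v_0)}{288L^7}.
\]
This interval lies in $[v_0/L,2v_0]$. So \eqref{eq:alternative} holds with $\sigma=c\log(1+\omega)/(288L^7)$.

\emph{Step 5: averaging.} Let $R_1(\bar v)=\epsilon/2$. By concavity, $R_1(2\bar v)\le\epsilon$ and $R_1(Lv_*)\le\epsilon/8$. By \eqref{eq:envelope}, the interval $(Lv_*,\bar v)$ has mass at least $3\epsilon/8$ under the measure $Q(v_0)\,dv_0/v_0$. The points of this interval that satisfy the first alternative in \eqref{eq:alternative} have mass at most
\[
 \frac12\int_0^{\bar v}Q(v_0/L)\,\frac{dv_0}{v_0}=\frac12R_1(\bar v/L)\le\frac\epsilon4 .
\]
The second alternative therefore holds on a set of mass at least $\epsilon/8$. Integrating it over that set against $dv_0/v_0$ gives
\[
 \log(2L)\int_0^{2\bar v}[R_1(u)-R_{\IR}(u)]\,\frac{du}u\ge\frac{\sigma\epsilon}8 .
\]
On $(0,2\bar v]$, both risks are at most $\epsilon$, and elsewhere the integrand of \eqref{eq:area} is nonnegative. Hence $G_{\IR}(a,\epsilon)\ge g:=\sigma/(8\log(2L))$.
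\end{proof}

\end{document}
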